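# A SHORT CONVERGENCE PROOF FOR AN $L^1$-MINIMIZATION ALGORITHM FOR ONE-DIMENSIONAL HAMILTON-JACOBI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short analysis of the $L^1$-minimization algorithm of Guermond and Popov for $u+F(u')=g$ on $(0,1)$, with $F$ convex and coercive and $g$ positive with small variation. Under their hypotheses and one inequality on the entropy weights, the algorithm returns an almost minimizer in linear time on fine meshes, with an $\mathcal O(h)$ error in $W^{1,1}$. The inequality is automatic if the mesh is uniform or $F$ is even, and it always holds after a small change of the weights. An example shows that the theorem is false for the original weights if the inequality is dropped.

**Key words.** Finite elements, $L^1$-minimization, viscosity solution, Hamilton-Jacobi equation, local search.

**AMS subject classifications.** 65N30, 65N12, 49L25.

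## 1. Introduction

The subject of this paper is a local search that approximates one-dimensional stationary Hamilton-Jacobi equations by decreasing the sum of an $L^1$ residual and an entropy.

Residual minimization in $L^1$ goes back to Lavery [10] and was developed in Guermond [5] and in Guermond, Marpeau, and Popov [6]. A small residual does not by itself select the viscosity solution (see Esteve-Yagüe, Tsai, and Osher [4]). One remedy is to use the residual of a monotone scheme, as in Bokanowski, Esteve-Yagüe, and Tsai [2]. Guermond and Popov [7, 8] instead penalize convex corners, and they prove that almost minimizers of the penalized functional converge. In [9] they propose an algorithm for computing such functions. The main result there, Theorem 4.6, is that the algorithm stops in linear time at an almost minimizer and therefore converges. We know of no other proof.

The proof given here rests on three simplifications.

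- A single comparison, Lemma 4.3, governs both the initialization and the approach to the corner of the solution. It replaces the separate case analyses of [9, Lemmas 4.3 and 4.5].
- The last moves are counted without being identified. The search can reverse its direction only next to one of three explicit states, so no analysis of bifurcation and sliding is needed.
- Convergence follows from Gronwall's lemma, which also gives a rate. The convergence theory of [7] is not used.

One correction is necessary. The hypotheses of [9] allow a non-even $F$ on a non-uniform mesh, and in that case the search can stop at a function that is not an almost minimizer. We therefore add a condition, (4.5), on the entropy weights. For the algorithm of [9] it holds whenever the mesh is uniform or $F$ is even. If the weights compare $F(\sigma)$ instead of $|\sigma|$, where $\sigma$ is the slope, it always holds, and the theorem is then valid under exactly the hypotheses of [9].

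Several ideas come from [9]: the two extremal solutions, the domination of the residual by the entropy, and the use of strict descent to forbid returns. Writing the solution as the minimum of two branches is the point of view of fast marching [11].

Sections 2 and 3 fix the notation and recall the algorithm. Section 4 contains the proof, and the main result is Theorem 4.7. The counterexample is in section 5, and section 6 concludes.

## 2. The problem setting

### 2.1. The continuous problem.

Let $F:\mathbb R\to\mathbb R$ be convex and $g:[0,1]\to(0,\infty)$ be Lipschitz. The problem is
$$u+F(u')=g\ \text{ in }(0,1),\qquad u(0)=u(1)=0. \tag{2.1}$$
A function $u\in\mathcal C^0[0,1]$ with these boundary values is a viscosity solution if, at each interior point $x$, the quantity $u(x)+F(k)-g(x)$ is nonpositive for $k$ in the superdifferential of $u$ and nonnegative for $k$ in the subdifferential. We use one result from the literature: for continuous $F$ and $g$, problem (2.1) has at most one viscosity solution [3, 1].

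### 2.2. The discrete problem.

Consider a family of meshes $0=x_0<\dots<x_{n+1}=1$ with $h\to0$. Cell $j$ is $[x_j,x_{j+1}]$, its length is $h_j$, and $h=\max_jh_j$. We assume that $h_j\ge c_mh$ with $c_m>0$ fixed, and we take $c_m=1$ for uniform meshes.

Let $X_h$ be the space of continuous piecewise linear functions that vanish at $0$ and $1$. We write $v_j$ for nodal values, $v_{j+\frac12}$ for midpoint values, and $\sigma_j=\sigma_j(v)$ for the slope on cell $j$. Fix $p>1$ and set
$$J(v)=\int_0^1|v+F(v')-g|\,dx+h^{2-p}\sum_{j=1}^n(\sigma_j-\sigma_{j-1})_+^p .$$
Functions $v_h\in X_h$ are *almost minimizers* if $J(v_h)\le Ch$ with $C$ independent of $h$.

## 3. The algorithm

### 3.1. The approximate functional.

Extend $v$ by constants, so that $\sigma_{-1}=\sigma_{n+1}=0$, and put $h_{-1}=h_0$, $h_{n+1}=h_n$. Define
$$R_j(v)=h_j\big|v_{j+\frac12}+F(\sigma_j)-g_{j+\frac12}\big|,\qquad E_j(v)=\omega_j\,(\sigma_j-\sigma_{j-1})_+^p,$$
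$$J_h(v)=\sum_{j=0}^nR_j(v)+h^{2-2p}\sum_{j=0}^{n+1}E_j(v).$$

The weight $\omega_j$ is that of the steeper adjacent cell, where steepness is measured by a function $\Phi$. It equals $h_{j-1}^p$ if $\Phi(\sigma_{j-1})>\Phi(\sigma_j)$, it equals $h_j^p$ if $\Phi(\sigma_{j-1})<\Phi(\sigma_j)$, and it is the mean of the two in case of equality.

The algorithm of [9] has $\Phi=|\cdot|$. We also allow $\Phi=F$. Under (4.1) below, both choices are strictly increasing on $[0,\infty)$, so
$$E_j=\big(h_j(\sigma_j-\sigma_{j-1})\big)_+^p\qquad\text{whenever }\sigma_{j-1}\ge0. \tag{3.1}$$
The two choices give the same weights if the mesh is uniform or $F$ is even.

The two boundary entropies contribute a term of order $h^{2-p}$ to $J_h$. We therefore also use the interior part $I$ of $J_h$, and the local cost $T_j$:
$$I=J_h-h^{2-2p}(E_0+E_{n+1}),\qquad T_j=R_j+h^{2-2p}E_j .$$

### 3.2. Description of the algorithm.

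Cell $j$ is *solved* if $R_j(v)=0$. It is *rising* or *falling* according to the sign of $\sigma_j$. A *state* is a function $v\in X_h$ together with a *breakdown cell* $i$ such that all the other cells are solved.

**Algorithm 1 (initialization).** Fix a number $u^{\rm init}$. Two fronts start from the ends of the interval and advance alternately. Suppose that the left front has fixed $v_0,\dots,v_i$. It puts the trial value $u^{\rm init}$ at the nodes $i+1,i+2,i+3$ and considers
$$L=R_i+R_{i+1}+h^{2-2p}(E_i+E_{i+1}+E_{i+2}).$$
Among the values of $v_{i+1}$ that solve cell $i$, it selects one that minimizes $L$. It accepts this value if $L$ is then strictly smaller than for the trial value, and otherwise it halts. The right front is the mirror image of the left one. When all interior nodes are fixed, the cell between the fronts is the breakdown cell.

**Algorithm 2 (local switch).** The *neighbors* of a state with breakdown cell $i$ are obtained by solving cell $i$ in one of two ways:

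- if $i<n$, change $v_{i+1}$, and the breakdown cell becomes $i+1$;
- if $i>0$, change $v_i$, and the breakdown cell becomes $i-1$.

Starting from the output of Algorithm 1, move to a neighbor with the least value of $J_h$, as long as this strictly decreases $J_h$.

Each step of either algorithm solves at most two scalar equations and evaluates a bounded number of local terms. As in [9], we count this as $\mathcal O(1)$ operations.

## 4. Convergence analysis

From now on $h$ is small enough. The letters $c,C$ denote positive constants that depend only on $F,g,p,c_m,\Phi$, and $u^{\rm init}$.

### 4.1. Structural hypotheses.

Put $\Lambda(t)=\frac14e^{-1/\gamma}t-\frac1{2\gamma}\sqrt t$. The hypotheses (4.1)–(4.7) of [9] read as follows:
$$F\text{ is convex},\quad F(0)=0,\quad F(k)\ge c_1|k|+c_0^2k^2,\quad c_0,c_1\ge0,\quad\gamma:=c_0+c_1>0; \tag{4.1}$$
$$\Lambda(g(0))>\int_0^1(-g')_+\,dx,\qquad\Lambda(g(1))>\int_0^1(g')_+\,dx; \tag{4.2}$$
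$$\text{the mesh is uniform, or }F(k)\le c_g(|k|^\theta+1)\text{ with }\theta\ge1\text{ and }p>\theta+1. \tag{4.3}$$

Let $M=\max g$ and $\lambda=\Lambda(M)$. The oscillation of $g$ is at most the larger of the two integrals in (4.2), and $\Lambda$ increases from any point where it is positive. Hence
$$0\le M-\min g<\lambda\le M/4. \tag{4.4}$$

Let $P_+$ and $P_-$ be the inverses of $F$ on $[0,\infty)$ and $(-\infty,0]$. Our condition on the weights is, for both choices of sign,
$$\Phi\big(P_\pm(z)+c_m(P_\pm(z)-P_\mp(z))\big)>\Phi\big(P_\mp(z)\big)\qquad\forall z\in[\lambda,M]. \tag{4.5}$$
It always holds for $\Phi=F$. For $\Phi=|\cdot|$ it says that $(1-c_m)|P_\mp|<(1+c_m)|P_\pm|$, which is true if the mesh is uniform or $F$ is even.

We assume (4.1)–(4.3), (4.5), and $u^{\rm init}\ge M$ throughout this section. These hypotheses and both algorithms are invariant under the reflection $x\mapsto1-x$, with $F(k)$ replaced by $F(-k)$. Every statement below therefore has a mirror image.

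Set $k_{\min}=\min|P_\pm(\lambda)|$ and $c_F=\min F(\pm k_{\min})/k_{\min}$. By convexity,
$$F(\sigma)\ge c_F|\sigma|,\qquad F(\sigma)-F(\tau)\ge c_F|\sigma-\tau|\qquad\text{if }|\tau|\ge k_{\min},\ \sigma/\tau\ge1. \tag{4.6}$$
In particular, $P_\pm$ are Lipschitz on $[\lambda,\infty)$.

If the value $y$ is prescribed at one end of cell $j$, solving that cell means finding a root $\sigma$ of
$$y\pm\tfrac12h_j\sigma+F(\sigma)=g_{j+\frac12}.$$
For $h\le c_F$ the left side is convex and coercive in $\sigma$. We obtain three facts.

**(a)** If $y\le M-2\lambda$, there is exactly one positive root and one negative root.

**(b)** If $y\ge0$, every root satisfies $|\sigma|\le k_{\max}:=\max(k_{\min},2M/c_F)$.

**(c)** If $v\le M-2\lambda$ on a solved cell $j$, then $\sigma_j=P_\pm(g_{j+\frac12}-v_{j+\frac12})$ and the argument exceeds $\lambda$. In particular, $|\sigma_j|\ge k_{\min}$.

### 4.2. The extremal solutions.

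The forward extremal solution $f$ starts from $f_0=0$ and solves every cell with a positive slope $k_j$. The backward extremal solution $b$ is its mirror image. It has $b_{n+1}=0$ and negative slopes $\kappa_j$.

**Lemma 4.1.**

(i) *The function $f$ is well defined, $0\le f\le M-2\lambda$, $k_{\min}\le k_j\le k_{\max}$, and $|k_j-k_{j-1}|\le Ch$.*

(ii) *If $v$ solves cell $j$ and $v_{j+1}>f_{j+1}$, then $v_j-f_j>v_{j+1}-f_{j+1}$.*

(iii) *Every state satisfies $v\le M-2\lambda$.*

*Proof.* (i) Suppose that $0=f_0<\dots<f_j\le M-2\lambda$ have been constructed. Then $k_j$ exists by (a), and $F(k_j)\le M-f_j$. By (4.1),
$$\gamma k_j\le F(k_j)+\sqrt{F(k_j)}\le M+\sqrt M-f_j .$$
Thus cell $j$ multiplies $M+\sqrt M-f$ by a factor of at least $1-h_j/\gamma$. The product $\Pi$ of these factors over the cells $0,\dots,j$ satisfies $\Pi\ge\frac12e^{-1/\gamma}$ and $1-\Pi\le1/\gamma$. Hence
$$M-f_{j+1}\ge\Pi M-(1-\Pi)\sqrt M\ge2\lambda,$$
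which closes the induction. The bounds on the slopes follow from (b), (c), and the Lipschitz continuity of $P_+$ and $g$.

(ii) Otherwise $\sigma_j\ge k_j$. Subtracting the equations for $v$ and $f$ and using (4.6) gives the contradiction
$$0=v_{j+1}-f_{j+1}-\tfrac12h_j(\sigma_j-k_j)+F(\sigma_j)-F(k_j)>0 .$$

(iii) If $v>f$ at a node to the left of the breakdown cell, then (ii) gives $v_0>0$, which is false. Likewise $v\le b$ to the right of the breakdown cell. ∎

### 4.3. The comparison lemma.

We first determine the weight at the bottom of a valley. This is the only use of (4.5).

**Lemma 4.2.** *There is $\delta>0$ with the following property. If $v_j=f_j$, cell $j$ is solved and falling, and $v_{j+2}\ge f_{j+2}-\delta h$, then $\omega_{j+1}=h_{j+1}^p$.*

*Proof.* Evaluate $P_\pm$ at $z=g_{j+\frac12}-f_j\in[\lambda,M]$. Up to $\mathcal O(h)$, we have $\sigma_j=P_-$ and $k_j=k_{j+1}=P_+$. Therefore
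$$\sigma_{j+1}\ge k_{j+1}+\frac{h_j}{h_{j+1}}(k_j-\sigma_j)-\frac\delta{c_m}\ge P_++c_m(P_+-P_-)-Ch-\frac{\delta}{c_m}.$$
By compactness, (4.5) holds with a uniform margin. So $\Phi(\sigma_{j+1})>\Phi(\sigma_j)$ when $\delta$ and $h$ are small. ∎

The next lemma says that, in front of an upward jump, the best move is to continue along $f$.

**Lemma 4.3.** *Let $v_j=f_j$ for $j\le i$, and let $f_{i+2}\le v_{i+2}\le v_{i+1}\le u^{\rm init}$. Let $w$ be obtained from $v$ by replacing $v_{i+1}$ with $f_{i+1}$. Put $Y=v_{i+2}-f_{i+2}$ and $t=1+Y/h$. Then*
$$T_l(\tilde v)\ge T_{i+1}(w)+c\,h^{2-p}t^{p-1}$$
*in each of the following cases:*

1. *$\tilde v=v$ and $l=i$;*
2. *$\tilde v$ is obtained by changing $v_{i+1}$ so that cell $i$ is solved and falling, and $l=i+1$;*
3. *$i\ge1$, $\tilde v$ is obtained by changing $v_i$ so that cell $i$ is solved, and $l=i-1$.*

*Proof.* Let $e=h_l(\sigma_l(\tilde v)-k_l)$ be the increase of $\tilde v-f$ across cell $l$. In the three cases we have, respectively,
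$$e=v_{i+1}-f_{i+1}\ge Y+h_{i+1}k_{i+1},\qquad e=Y+f_{i+1}-\tilde v_{i+1}\ge Y+h_ik_i,\qquad e=\tilde v_i-f_i>v_{i+1}-f_{i+1}.$$
The last inequality is Lemma 4.1(ii). So $e\ge Y+ch$ in every case.

*Step 1: the entropies.* The slope $\sigma_{l-1}(\tilde v)$ is either $k_{l-1}$ or nonpositive, so it is at most $k_l+Ch$. We use (3.1) in cases 1 and 3 and for $w$, and Lemma 4.2 in case 2. This gives
$$E_l(\tilde v)^{1/p}\ge e-Ch^2,\qquad E_{i+1}(w)^{1/p}\le Y+Ch^2 .$$
Since $A^p-B^p\ge(A-B)A^{p-1}$ for $A\ge B\ge0$, we obtain
$$h^{2-2p}\big(E_l(\tilde v)-E_{i+1}(w)\big)\ge c\,h^{2-p}t^{p-1}.$$

*Step 2: the residuals.* The values of $w$ and $\tilde v$ involved are bounded, by (b). Each residual is therefore the cell length times $F$ of the slope, up to $\mathcal O(h)$.

On a uniform mesh, $\sigma_l(\tilde v)=k_l+e/h\ge k_{i+1}+Y/h=\sigma_{i+1}(w)>0$, so $R_{i+1}(w)\le R_l(\tilde v)+Ch$. On other meshes, (4.3) gives $R_{i+1}(w)\le Cht^\theta$. In both cases
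$$R_{i+1}(w)-R_l(\tilde v)\le Ch\,t^{p-1}.$$
This is absorbed by the gain in Step 1, because $p>1$. ∎

### 4.4. Initialization.

Let $v^i$ be the state with breakdown cell $i$ and nodal values $(f_0,\dots,f_i,b_{i+1},\dots,b_{n+1})$.

**Lemma 4.4.** *Algorithm 1 returns $v^m$ with $|m-\frac n2|\le\frac12$.*

*Proof.* Suppose that the left front has produced $f_0,\dots,f_i$. Apply Lemma 4.3 to the trial function $v$. Here $Y\ge2\lambda$, so $t\ge2\lambda/h$. Since $R_i(w)=E_{i+2}(w)=0$ and $E_i(w)\le Ch^p$, we have
$$L(w)\le T_{i+1}(w)+Ch^{2-p}.$$
For the trial value and for the falling root, $L\ge T_l(\tilde v)$ as in cases 1 and 2. Both values exceed $L(w)$, because $t^{p-1}\to\infty$. So $f_{i+1}$ is accepted. By symmetry the right front follows $b$, and the two fronts meet in the middle. ∎

### 4.5. Local $L^1$-switch.

The sequence $b_j-f_j$ is decreasing. Choose $i_*$ such that $b_{i_*}\ge f_{i_*}$ and $b_{i_*+1}\le f_{i_*+1}$. The bounds on the slopes give $c\le x_{i_*}\le1-c$.

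**Lemma 4.5.** *If $1\le i\le n-1$ and $|i-i_*|\ge2$, then $I(v^i)\ge ch^{2-p}$. Moreover, in at most $(n+1)/2$ moves, Algorithm 2 reaches a state with $I\le Ch$ whose breakdown cell is within distance $2$ of $i_*$.*

*Proof.* By symmetry, consider $1\le i\le i_*-2$. Lemma 4.3 applies with $v=v^i$ and $w=v^{i+1}$, and case 1 gives the first claim.

By Lemma 4.1(i), each node inside the $f$-part or the $b$-part of $v^{i+1}$ contributes $\mathcal O(h^2)$ to $I$. The corner at node $i+2$ is concave. Hence
$$I(v^{i+1})\le T_{i+1}(v^{i+1})+Ch .$$
If $i\ge2$, then $v^i$ and all its neighbors have the same boundary entropies. Lemma 4.3 then shows that $v^{i+1}$ is strictly better than $v^i$ and than every other neighbor. So the algorithm travels from $v^m$ toward $v^{i_*}$ until $|i-i_*|\le1$.

At that point $v^{i_*}$ is the current state or a neighbor of it. After at most one more move, $I\le I(v^{i_*})$. The slope of $v^{i_*}$ on its breakdown cell lies in $[\kappa_{i_*},k_{i_*}]$. Hence its residual and all its upward slope jumps at interior nodes are $\mathcal O(h)$, and $I(v^{i_*})\le Ch$. ∎

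**Lemma 4.6.** *Fix $K>0$, and let $v$ be a state with $I(v)\le Kh$. Then, with constants that may depend on $K$:*

(i) *$\sigma_j-\sigma_{j-1}\le\varepsilon:=Ch^{1-1/p}$ for $1\le j\le n$;*

(ii) *no falling cell precedes a rising cell;*

(iii) *$0\le v\le M-2\lambda$, $|v'|\le C$, and $J(v)\le Ch$.*

*Proof.* Item (i) follows from $\omega_j\ge(c_mh)^p$.

By Lemma 4.1(iii) and (c), every solved cell has $|\sigma_j|\ge k_{\min}>2\varepsilon$. At most one cell is unsolved. So (i) shows that all cells after a solved falling cell are falling, and all cells before a solved rising cell are rising. Of any two cells at least one is solved, which proves (ii).

It follows that $v\ge0$. The slopes of the solved cells are then bounded by (b). The remaining slope is bounded because its residual is at most $Kh$. Thus $v+F(v')-g$ varies by $\mathcal O(h)$ on each cell, and $J(v)\le c_m^{-p}I(v)+Ch$. ∎

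**Theorem 4.7.** *Assume (4.1)–(4.3) and fix $u^{\rm init}\ge\|g\|_{L^\infty}$. Assume also (4.5), which is automatic if the mesh is uniform, if $F$ is even, or if $\Phi=F$. Then the following hold for $h$ small enough.*

(i) *Algorithm 1 fixes each interior node once, and Algorithm 2 stops after at most $\frac32n+25<2n$ moves. The total cost is $\mathcal O(n)$.*

(ii) *The output $v_h$ satisfies $J(v_h)\le Ch$.*

(iii) *Problem (2.1) has a unique viscosity solution $u$, and*
$$\|v_h-u\|_{W^{1,1}(0,1)}+\|v_h-u\|_{\mathcal C^0[0,1]}\le Ch .$$

*Proof.* Let $s_0$ be the time at which the state described in Lemma 4.5 is reached.

*Step 1: the bound $I\le Ch$ persists.* Until the breakdown cell reaches $0$ or $n$, the boundary entropies do not change, so $I$ decreases. By symmetry it remains to consider a move to the left from a state $v$ with breakdown cell $1$ and $I(v)\le Ch$. We show that such a move keeps $I\le Ch$ and is the last one.

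Since $v\ge0$, we have $\sigma_0=k_0$. Cell $2$ is rising, for otherwise Lemma 4.6(ii) would give $v_2\ge k_{\min}(1-x_2)$, whereas $v_2=\mathcal O(h)$. So $\sigma_2=k_0+\mathcal O(h)$ by (c). Lemma 4.6(i) now gives $\sigma_1=k_0+\mathcal O(\varepsilon)$, and thus $v_2=f_2+\mathcal O(\varepsilon h)$.

Three other states can be obtained from $v$ by changing node $1$ only.

- Cell $1$ is solved and rising. Call this state $w$. Its first three slopes are $k_0+\mathcal O(\varepsilon)$, so $I(w)\le I(v)+Ch+Ch^{2-p}\varepsilon^p\le Ch$.
- Cell $1$ is solved and falling. The value at node $1$ then exceeds $v_2$, so $E_0\ge v_2^p$.
- Cell $0$ is solved and falling. The value at node $1$ is then negative, so $E_1\ge v_2^p$ by Lemma 4.2.

Since $v_2^p\ge E_0(v)+ch^p$, the last two states have $J_h\ge J_h(v)-I(v)+ch^{2-p}>J_h(v)$. A move to the left therefore leads to $w$. The neighbors of $w$ are $v$ and the third state in the list, so the algorithm stops at $w$.

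*Step 2: counting the moves.* Call a time $s>s_0$ a *turn* if the states at times $s-1$ and $s+1$ have the same breakdown cell $j$. By Step 1, $1\le j\le n-1$. By symmetry, suppose that the breakdown cell at time $s$ is $j+1$.

The states at times $s\pm1$ agree except at node $j+1$, and they are distinct because $J_h$ decreases strictly. By (a), cell $j+1$ is rising in one of them and falling in the other. Apply Lemma 4.6(ii) to both. The first shows that the cells before $j$ are rising, and the second that the cells after $j+1$ are falling. So the second state is $v^j$, and Lemma 4.5 gives $|j-i_*|\le1$.

Every turn thus immediately precedes or follows a visit to $v^{i_*-1}$, $v^{i_*}$, or $v^{i_*+1}$. No state is visited twice. Hence there are at most six turns, and each occurs with the breakdown cell within distance $2$ of $i_*$.

Between turns the breakdown cell moves in one direction. So at most $24$ moves separate $s_0$ from the last turn, and at most $n$ moves follow. Together with Lemmas 4.4 and 4.5, this proves (i). Item (ii) follows from Step 1 and Lemma 4.6.

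*Step 3: convergence.* Let $\hat P_\pm$ agree with $P_\pm$ on $[\lambda,M]$ and be extended by constants to $\mathbb R$. These functions are bounded and Lipschitz. Define $U_\pm$ on $[0,1]$ by
$$U_\pm'=\hat P_\pm(g-U_\pm),\qquad U_+(0)=0,\qquad U_-(1)=0 .$$
Since $\pm U_\pm'\ge k_{\min}$, the two graphs cross at exactly one point $x_*\in(0,1)$. Put $u=\min(U_+,U_-)$.

By Lemma 4.6, there is a node $\xi$ such that $v_h$ is nondecreasing on $[0,\xi]$ and nonincreasing on $[\xi,1]$. On $[0,\xi]$, the difference $v_h'-\hat P_+(g-v_h)$ is $\mathcal O(h)$ on solved cells by (c), and it is bounded on the breakdown cell. So $\eta(x)=\int_0^x|v_h'-U_+'|$ satisfies
$$\eta(x)\le Ch+C\int_0^x\eta\qquad(0\le x\le\xi).$$
Gronwall's lemma gives $\eta(\xi)\le Ch$. Likewise $\int_\xi^1|v_h'-U_-'|\le Ch$.

Consequently $|U_+(\xi)-U_-(\xi)|\le Ch$, and so $|\xi-x_*|\le Ch$. Since $v_h'$ and $u'$ are bounded, $\int_0^1|v_h'-u'|\le Ch$. This gives the estimate in (iii).

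Letting $h\to0$ yields $0\le u\le M-2\lambda$, so $g-u\in[\lambda,M]$. Thus $u$ solves (2.1) classically on each side of $x_*$. At $x_*$ the subdifferential is empty. The superdifferential there is $[P_-(g-u),P_+(g-u)]$, on which $F\le g-u$ by convexity. Hence $u$ is the viscosity solution. ∎

**Remark 4.1.** The conclusions of [9, Theorem 4.6] are (i) with the bound $2n$, (ii), and (iii) without the rate. We take them from the introduction of [9] and from the proof given there, because the displayed statement was missing from the copy consulted.

## 5. A counterexample for the original weights

We now show that (4.5) cannot be dropped. Take
$$F(k)=\max(3k,-k),\qquad g\equiv36,\qquad p=3,\qquad\Phi=|\cdot| .$$
Then (4.1)–(4.3) hold with $\gamma=\theta=1$, since $\Lambda(36)=9/e-3>0$.

Let $1/\tau$ be a large integer congruent to $2$ modulo $4$. In the uniform mesh of step $\tau$, merge the ten cells between $\frac34-\frac{23}2\tau$ and $\frac34-\frac32\tau$ into a single cell $\ell$. Thus $h=10\tau$ and $c_m=\frac1{10}$.

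**Proposition 5.1.** *For these data, any fixed $u^{\rm init}\ge36$, and $h$ small enough, the output satisfies $J(v_h)\ge c/h$.*

*Proof.* The cell equations give
$$36-f_{j+1}=\frac{1-h_j/6}{1+h_j/6}(36-f_j),\qquad 36-b_j=\frac{1-h_j/2}{1+h_j/2}(36-b_{j+1}).$$
Hence $f=36(1-e^{-x/3})+\mathcal O(h^2)$ and $b=36(1-e^{x-1})+\mathcal O(h^2)$. The two limit curves cross at $x=\frac34$ with slopes $\rho$ and $-3\rho$, where $\rho=12e^{-1/4}$. In particular, $i_*=\ell+2$.

The conclusion of Lemma 4.2 holds without (4.5) when the two cells have equal length. It also holds when the second slope is of order $1/h$, as it is in Algorithm 1. So the proofs of Lemmas 4.4 and 4.5 still show that the search reaches $v^{\ell-1}$.

Measure lengths in units of $\tau$ and slopes in units of $\rho$. The cells $\ell-2,\dots,\ell+1$ have lengths $1,1,10,1$. Up to $\mathcal O(h)$, nearby solved cells have slope $1$ or $-3$, and $b_{\ell+2}-f_{\ell-2}=15$. This determines the slope of the breakdown cell, shown in brackets below. The last column is the leading term of $\sum_{j=1}^nE_j$ in units of $(\rho\tau)^3$.

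| State | Slopes on the four cells | Entropy |
|---|---|---|
| $v^{\ell-1}$ | $1,\ [47],\ -3,\ -3$ | $46^3$ |
| neighbor of $v^{\ell-1}$ | $[51],\ -3,\ -3,\ -3$ | $50^3$ |
| neighbor of $v^{\ell-1}$ | $[47],\ 1,\ -3,\ -3$ | $46^3$ |
| neighbor of $v^{\ell-1}$ | $1,\ 1,\ [8/5],\ -3$ | $6^3$ |
| neighbor $w$ of $v^{\ell-1}$ | $1,\ -3,\ [2],\ -3$ | $5^3$ |
| neighbor of $w$ | $1,\ [7],\ 1,\ -3$ | $6^3$ |
| neighbor of $w$ | $1,\ -3,\ 1,\ [7]$ | $4^3+6^3$ |
| neighbor of $w$ | $1,\ -3,\ -3,\ [47]$ | $50^3$ |

The fourth neighbor of $w$ is $v^{\ell-1}$. All these states have the same boundary entropies and residuals of size $\mathcal O(h)$, while the last column enters $J_h$ at order $1/h$. The algorithm therefore moves to $w$ and stops. The slope of $w$ jumps upward by $5\rho+\mathcal O(h)$ at node $\ell$, so $J(w)\ge c/h$. ∎

The valley of $w$ is cheap because $|-3|>|2|$ gives it the weight of the short cell. With $\Phi=F$ it receives the weight of the long cell, and its entropy is $50^3$. The comparison that fails here is the mirror image of Step 3 in the proof of [9, Lemma 4.5], whose details are omitted there.

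## 6. Conclusions

Under the hypotheses of [9] and condition (4.5), one comparison lemma and a count of turns give linear complexity and almost minimality, and Gronwall's lemma gives first-order convergence. This covers the original algorithm on uniform meshes, and for even $F$ on quasi-uniform meshes. With $\Phi=F$ it covers all the data allowed in [9].

For the original weights without (4.5), almost minimality can fail. The example does not disprove convergence or linear complexity in that case, and we leave those two questions open.
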